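# Attack Propagation in Discrete-Time Multi-Agent Systems with Poles on the Unit Circle: An Order-Optimal Bound Independent of Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded attack on one agent of a distributed multi-agent system can be amplified by every agent that it reaches. This paper determines how much of this amplification is unavoidable in the worst case. The agents are identical controllable linear systems that measure only relative states. Their eigenvalues lie on the unit circle, and their largest Jordan block has size $r\ge2$. First, we show that on a chain of $N$ agents, every linear protocol lets an attack of magnitude $b$ on a single actuator cause a deviation of order at least $N^{r-1}b$, even if neighbors communicate. Under any protocol, $F<N$ attacked actuators can cause a deviation of order at least $F^rb$. Then, we design a nonlinear protocol that attains this order in networks of every size. It requires a spanning tree, a common clock and the number $F$, but no communication channel. If the network starts synchronized and the root's actuator is intact, sensor and actuator attacks on $F$ unknown agents move no agent by more than $CF^rb$, where $C$ depends only on the agent model. Exact synchronization returns in finite time once all attacks stop. Finally, given a bound on the depth of the tree, the estimate holds from every initial state after a finite transient, and noise on all agents is amplified only polynomially.

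## I. Introduction

In a distributed multi-agent system (DMAS), each agent synchronizes by following its neighbors. The same mechanism carries the effect of a corrupted sensor or actuator to agents that were never attacked. Mustafa and Modares [1] studied this propagation in discrete time; see also [2]. They pointed out that an attack on a root agent can resonate with the agent dynamics and destabilize the network. They also proposed an estimate of the damage in terms of the number of compromised agents and the attack magnitude [1, Theorem 2]. This raises a basic question. Can a protocol limit the damage by these two quantities alone, however many agents lie downstream?

There are two main approaches to attack mitigation. The first discards suspicious neighbors [3]. It needs redundant paths and does not recover the compromised agents. The second estimates the attack and compensates for it [1], [4]. It relies on exchanged data that the attacker is assumed not to reach, such as the predictor states in [1].

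Growth with network size has mainly been studied under the name of string stability. Identical linear time-invariant predecessor followers with two integrators amplify disturbances exponentially [5]; see [6], [7] for other linear architectures. Positive results use absolute velocities [8], concern transients under multi-hop information [9], or confine the disturbance to the head of the chain [10].

The closest work is that of Farnam and Sarlette [11]. They prove that homogeneous discrete-time controllers for double integrators, even nonlinear and communicating ones, cannot contain disturbances spread over the whole chain. Their Remark 3 contrasts this with disturbances on a few vehicles at known places, which can be contained. An attacker creates the intermediate case of a few agents at unknown places. To our knowledge, no bound independent of network size was known for the deviation in this case.

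This paper settles the intermediate case, up to constant factors, for controllable agents with eigenvalues on the unit circle and largest Jordan block of size $r\ge 2$. First, we show that on a chain no linear or differentiable protocol has a gain independent of $N$, even against one attacked actuator. We also show that every protocol has gain of order at least $F^r$ against $F$ attacked actuators.

Then, for each given $F$, we construct a Lipschitz protocol with gain $O(F^r)$ on every spanning tree, for a synchronized start and an intact root actuator. The bound covers the compromised agents as well. Each agent tests whether its parent's motion obeys the agent model. A violation raises an alarm, which is passed downstream through the motion itself and allows later agents to brake. An attack that avoids braking over many hops must imitate a free trajectory for a long time, and such an imitation cannot be both bounded and steep.

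Several ingredients have precedents. The lower bound adapts the finite-speed argument of [11]. Comparing an agent with its predicted normal behavior follows [1]. Signaling through a plant is classical [12], [13]. The brake is analogous to the nonlinear limiters used for conservation laws [14].

## II. Notations and Preliminaries

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\operatorname{med}$ for the median of three numbers. The map $\operatorname{sat}_\beta$ is the projection onto the ball of radius $\beta\ge0$ about the origin. It is $1$-Lipschitz. The letter $C$ denotes constants that depend only on $(A,B)$ and may change between occurrences.

### A. Graph Theory

The agents are labeled $0,\dots,N-1$.

**Assumption 1.** The graph has a fixed spanning tree with root $0$ and depth at most $D$, where $D\ge1$. Each agent $i\ne0$ measures its state relative to its parent $\pi(i)$. The agents share the time index $k$.

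The *chain* is the tree with $\pi(i)=i-1$.

### B. Distributed Consensus in MAS

The attack-free dynamics are $x_i(k+1)=Ax_i(k)+Bu_i(k)$, with $x_i(k)\in\mathbb R^n$. The network *starts synchronized* if all $x_i(0)$ are equal. In that case the *deviation* of agent $i$ is $|x_i(k)-A^kx_0(0)|$.

**Assumption 2.** The pair $(A,B)$ is controllable, all eigenvalues of $A$ lie on the unit circle, and the largest Jordan block of $A$ has size $r\ge2$.

Write $A=SU$, where $S$ and $U$ are real and commute, $S$ is diagonalizable over $\mathbb C$, and $U$ is unipotent. The powers $S^k$, $k\in\mathbb Z$, are bounded. Moreover, $U^{2n}=e^J$ for a real nilpotent matrix $J$ of index $r$.

We use coordinates in which $J$ is in Jordan form, which changes only constants. Each basis vector then has a *level* in $\{1,\dots,r\}$. The matrix $J$ annihilates level $1$ and lowers every other level by one. Thus $\Pi=J^\top J$ is the orthogonal projection onto the levels $2,\dots,r$, and $|\Pi x|=|Jx|$. For a double integrator, $\Pi$ selects the velocity.

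## III. Attack Analysis for Discrete-Time DMAS

This section gives lower bounds on the damage. As in [1], actuator attacks $u_i^a$ and sensor attacks $x_i^a$ enter through

$$
x_i(k+1)=Ax_i(k)+B\big(u_i(k)+u_i^a(k)\big),\qquad x_i^c(k)=x_i(k)+x_i^a(k). \tag{1}
$$

Agent $i\neq0$ measures $y_i=x^c_{\pi(i)}-x_i^c$. The *magnitude* of an attack is the supremum of $|u_i^a(k)|$ and $|x_i^a(k)|$.

**Definition 1.** An agent is *intact* if both of its attack signals vanish, and *compromised* otherwise. Compromised agents still execute their protocol.

### A. Effects of Attack on Standard DMAS

The following theorem is a discrete-time form of the phenomenon in [5]. It is included for comparison.

**Theorem 1.** Consider single-input agents on a chain that starts synchronized. Let $u_0=0$ and $u_i=Ky_i$, where $A-BK$ is Schur. Then a fixed bounded attack on the actuator of agent $1$ causes a deviation that grows exponentially with $N$.

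*Proof.* Let $G(z)=K(zI-A+BK)^{-1}B$. Then $u_j=G^{j-1}(1-G)u_1^a$ for $j\ge2$, and

$$
1-G(z)=\frac{\det(zI-A)}{\det(zI-A+BK)}.
$$

Suppose that $|G|\le1$ on the unit circle. Since $G(\infty)=0$, the Schwarz lemma gives $|G(z)|\le1/|z|$ for $|z|>1$. But $G((1+\delta)\lambda)=1+O(\delta^2)$ at a repeated eigenvalue $\lambda$ of $A$, which is a contradiction. Hence $|G|>1$ at some frequency. A sinusoid at that frequency makes $u_j=K(x_{j-1}-x_j)$ grow exponentially with $j$. $\square$

### B. Limits for Arbitrary Protocols

**Definition 2.** A protocol on the chain is *local* if $u_i(k)$ is a function of the measurements $y_j(k')$ with $k'\le k$ and $|i-j|\le1+k-k'$. The function may depend on $i$, $k$, $N$ and $F$.

This definition allows unlimited memory, sensing in both directions, and secure messages that travel one hop per step.

**Theorem 2.** Under Assumption 2, there is $c_0>0$, depending only on $(A,B)$, such that the following statements hold on a chain that starts synchronized.

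1. For every local protocol, $1\le F<N$ and $b>0$, some attack of magnitude at most $b$ on $F$ non-root actuators causes a deviation of at least $c_0F^rb$.
2. For every linear local protocol and $b>0$, some attack of magnitude at most $b$ on one non-root actuator causes a deviation of at least $\frac12c_0(N-1)^{r-1}b$. If the protocol is only differentiable at its attack-free run, the same holds for all sufficiently small $b$.

*Proof.* Apply the same signal $u^a$ to the actuators of agents $1,\dots,p$. Let $m_j$ be the distance from $j$ to $\{1,p+1\}$. When $m_j>0$, the attack cancels from the dynamics of $y_j$.

We claim that $y_j(k)$ is unaffected if $m_j>2k$, and that $u_j(k)$ is unaffected if $m_j>2k+1$. At $k=0$, all measurements and inputs are unaffected. By Definition 2, the claim for measurements up to time $k$ implies the claim for inputs at time $k$. The latter implies the claim for $y_j(k+1)=Ay_j(k)+B(u_{j-1}(k)-u_j(k))$. The claim follows by induction.

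Take $i=1+\lfloor p/2\rfloor$ and $\ell=\max\{1,\lfloor p/4\rfloor\}\ge p/8$. Then $u_i(k)$ is unaffected for $k<\ell$, so the attack changes $x_i(\ell)$ by exactly

$$
\sum_{k<\ell}A^{\ell-1-k}Bu^a(k). \tag{2}
$$

Controllability gives $(U-I)^{r-1}B\ne0$, since otherwise the nonzero matrix $(U-I)^{r-1}$ would annihilate every $A^kB$. Thus $U^lB$ is a polynomial in $l$ of degree $r-1$, and it does not vanish for any $l\ge0$. Consequently $|A^lB|\ge(1+l)^{r-1}/C$.

Maximize each coordinate of (2) over $|u^a(k)|\le1$ and average over the $n$ coordinates. This shows that, for some $u^a$, the norm of (2) is at least

$$
\frac1n\sum_{l<\ell}|A^lB|\ge c_0p^r.
$$

With $p=F$, one of the two attacks $\pm bu^a$ proves part 1.

For part 2, take $p=N-1$. The state $x_i(\ell)$ is differentiable in the attack signals at zero. Its derivative in the common direction is (2), and it is also the sum of $N-1$ derivatives in single-agent directions. One of these has norm at least $c_0(N-1)^{r-1}$. Applying $\pm bu^a$ to that agent proves the claim for small $b$, and for all $b$ in the linear case. $\square$

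**Remark 1.** Part 2 covers local $H_\infty$ designs, linear observers and linear internal-model compensators, including heterogeneous and time-varying ones. A protocol whose gain is independent of $N$ must be nonsmooth at its attack-free run.

## IV. Resilient Distributed Control Protocol for Attacks on Sensors and Actuators: A Nonlinear Approach

This section constructs a protocol that matches part 1 of Theorem 2. It uses a gain $c\ge8$ and an integer $a\ge c$. Both depend only on $r$ and are fixed in the proofs below. Set

$$
\tau=aF,\qquad\kappa=1/\tau,\qquad\Delta=D+\tau,\qquad M=e^{\kappa J},\qquad E=M^\tau=e^J.
$$

Period $t$ starts at time $k_t=2nt$. Let $Q$ be the diagonal matrix that multiplies level $l$ by $\tau^{l-1}$, and let $R_t=QS^{-k_t}$. Since $QJQ^{-1}=\kappa J$,

$$
R_{t+1}A^{2n}=MR_t,\qquad|R_t|\le C\tau^{r-1},\qquad|R_t^{-1}|\le C. \tag{3}
$$

The predictor has an integer window $L\ge\tau$, or $L=\infty$. Let $\lambda_0,\dots,\lambda_{r-1}$ be the weights with $\sum_l\lambda_lf(-l)=f'(0)$ for all polynomials $f$ of degree less than $r$. Define

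$$
(\Lambda Y)(t)=\frac\tau LJ^\top\sum_{l=0}^{r-1}\lambda_lY(t-lL), \tag{4}
$$

with $\Lambda=0$ for $L=\infty$. For finite $L$, every free trajectory $Y(t)=M^tY(0)$ satisfies $\Lambda Y=\Pi Y$.

The root applies $u_0=0$, and we set $\alpha_0=0$. At time $k_t$, every other agent computes

$$
\begin{aligned}
Y_i(t)&=Z_i(t)+R_ty_i(k_t),\\
V_i(t)&=\Pi Y_i(t)-(\Lambda Y_i)(t),\\
\beta_i(t)&=\max\big\{|Y_i(t)-EY_i(t-\tau)|,\ |\hat\alpha_i(t)|,\ |\hat\alpha_i(t-\tau)|\big\},\\
\alpha_i(t+1)&=\operatorname{med}\big\{\beta_i(t),\ (1+\kappa)\beta_i(t),\ |V_i(t)|\big\},\\
g_i(t)&=M\big(R_ty_i(k_t)-c\kappa\operatorname{sat}_{\beta_i(t)}V_i(t)\big),\\
Z_i(t+1)&=MZ_i(t)+g_i(t).
\end{aligned} \tag{5}
$$

All signals are zero for $t<0$, and $Z_i(0)$, $\alpha_i(0)$ and $\hat\alpha_i(0)$ are zero.

Here $Z_i$ accumulates the agent's own corrections, so $Y_i$ is its reconstruction of the parent's motion. The scalar $\alpha_i$ is its alarm, and $\hat\alpha_i$ is its reading of the parent's alarm. The saturated term is the brake.

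By controllability, an agent can add any vector to its free motion in $n$ steps, using inputs given by a fixed linear function of that vector. Fix a unit vector $h$. In the first and second halves of period $t$, agent $i$ adds, respectively,

$$
\alpha_i(t+1)h\qquad\text{and}\qquad R_{t+1}^{-1}g_i(t)-\alpha_i(t+1)A^nh. \tag{6}
$$

The net addition over the period is $R_{t+1}^{-1}g_i(t)$. The detour displays the alarm, and each agent reads its parent's alarm as

$$
\hat\alpha_i(t+1)=\alpha_i(t+1)+h^\top\big(y_i(k_t+n)-A^ny_i(k_t)\big). \tag{7}
$$

**Remark 2.** The attacker can corrupt these readings. An actuator attack also makes $Z_i$ misrepresent the agent's true motion, so a compromised agent may brake in the wrong direction. The analysis allows both effects.

To derive the closed loop, fix any solution of $\xi(k+1)=A\xi(k)$. Put $X_i(t)=R_t(x_i^c(k_t)-\xi(k_t))$ for $t\ge0$, and $X_i(t)=0$ for $t<0$. For $i\neq0$, define

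$$
w_i(t)=X_i(t+1)-MX_i(t)-g_i(t),\qquad\nu_i(t)=\hat\alpha_i(t)-\alpha_{\pi(i)}(t).
$$

Let $t\ge0$, and suppose the attacks on $i$ and $\pi(i)$ have magnitude at most $b$ on $[k_t,k_{t+1}]$. Then (1), (3), (6) and (7) give

$$
|w_i(t)|\le C\tau^{r-1}b,\qquad|\nu_i(t+1)|\le Cb. \tag{8}
$$

**Lemma 1.** For $j=\pi(i)$ and all $t\in\mathbb Z$,

$$
\begin{aligned}
X_i(t+1)&=M\big(X_j(t)-c\kappa\operatorname{sat}_{\beta_i(t)}V_i(t)\big)+w_i(t),\\
Y_i(t)-EY_i(t-\tau)&=X_j(t)-EX_j(t-\tau)-\mu_i(t),\\
V_i&=\Pi X_j-\omega_i,\qquad\omega_i=\Lambda X_j+\zeta_i,
\end{aligned}
$$

where $\mu_i(t)=\sum_{s=1}^\tau M^{s-1}w_i(t-s)$ and $\zeta_i$ is linear in $w_i$. For finite $L$, $\zeta_i(t)$ depends only on the values $w_i(t-s)$ with $1\le s\le(r-1)L$, and $|\zeta_i(t)|$ is at most $CL^{r-1}$ times their largest norm.

*Proof.* The first identity follows from $R_ty_i(k_t)=X_j(t)-X_i(t)$. The signal $H=X_i-Z_i$ satisfies $H(t+1)=MH(t)+w_i(t)$, and $Y_i=X_j-H$. This gives the other identities, with $\zeta_i=\Pi H-\Lambda H$. For finite $L$, substitute

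$$
H(t-lL)=M^{-lL}H(t)-\sum_{s=1}^{lL}M^{s-1-lL}w_i(t-s)
$$

into (4). The terms in $H(t)$ sum to $\Pi H(t)$. The remaining coefficients have total norm at most $C\tau(L/\tau)^{r-1}\le CL^{r-1}$. $\square$

The next lemma is a variant of Markov's inequality for polynomials. It states that a bounded signal which nearly obeys the model over a long window has a small velocity. In Lemmas 2 and 3, $C$ depends only on $r$. In particular, it does not depend on $c$ or $a$.

**Lemma 2.** Let $W\ge r$ be an integer. Suppose that $|Y_s|\le1$ for $0\le s\le W$ and $|Y_s-EY_{s+1}|\le\delta$ for $0\le s<W$. Then

$$
|\Pi e^{uJ}Y_0|\le\frac{C(1+\delta W^r)}W\qquad(0\le u\le W).
$$

*Proof.* The function $f(s)=e^{-sJ}Y_0$ is a polynomial of degree less than $r$. For integers $0\le s\le W$,

$$
f(s)-Y_s=\sum_{l<s}e^{-(s-l)J}(Y_l-EY_{l+1}),
$$

so $|f(s)|\le1+C\delta W^r$. Interpolate $f$ at the nodes $l\lfloor W/r\rfloor$, $0\le l<r$, whose spacing is at least $W/(2r)$. Differentiating the Lagrange formula gives $|f'(-u)|\le C(1+\delta W^r)/W$. Finally, $|f'(-u)|=|\Pi e^{uJ}Y_0|$. $\square$

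Now consider a path from the root, with agents relabeled $0,\dots,d$, where $d\le D$. *Hop $j$* leads from agent $j$ to agent $j+1$. We follow a disturbance as it travels by writing $X_j[t]=X_j(t+j)$ and $\alpha_j[t]=\alpha_j(t+j)$. We index the signals $\beta,w,\mu,\nu,\omega$ by hops, so that, for example, $\beta_j[t]=\beta_{j+1}(t+j)$. By Lemma 1,

$$
\begin{aligned}
X_{j+1}[t]&=M\Big(X_j[t]-c\kappa\operatorname{sat}_{\beta_j[t]}\big(\Pi X_j[t]-\omega_j[t]\big)\Big)+w_j[t],\\
\beta_j[t]&=\max\Big\{\big|X_j[t]-EX_j[t-\tau]-\mu_j[t]\big|,\ \big|(\alpha_j+\nu_j)[t]\big|,\ \big|(\alpha_j+\nu_j)[t-\tau]\big|\Big\},\\
\alpha_{j+1}[t]&=\operatorname{med}\Big\{\beta_j[t],\ (1+\kappa)\beta_j[t],\ \big|\Pi X_j[t]-\omega_j[t]\big|\Big\}.
\end{aligned} \tag{9}
$$

**Lemma 3.** The following holds if $c$, and then $a$, are chosen sufficiently large in terms of $r$. Let (9) hold for $0\le j<d$ and $t\in\mathbb Z$, with $\alpha_0=0$ and $|X_0|\le\tau^{r-1}b$. Suppose that each hop is of one of two types.

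- At most $2F$ hops are *dirty*. On these, $|w_j|\le\tau^{r-1}b$, $|\mu_j|\le\tau^rb$, $|\nu_j|\le b$, and $\omega_j$ is arbitrary.
- The other hops are *clean*. On these, $|w_j|,|\mu_j|,|\nu_j|,|\omega_j|\le\sigma$.

Then $P=\sup_{j,t}|X_j[t]|$ is finite. Moreover, with $\bar P=\max\{P,\tau^rb,\Delta^{r+2}\sigma\}$,

$$
P\le\bar P/2,\qquad\beta_j[t]\le20\bar P.
$$

*Proof.* Finiteness follows by induction on $j$, because $|\operatorname{sat}_\beta(\cdot)|\le\beta$. The case $\bar P=0$ is trivial, and (9) is positively homogeneous. We may therefore assume $\bar P=1$, so that

$$
|X_j[t]|\le1,\qquad b\le\kappa^r,\qquad\sigma\le\Delta^{-r-2}.
$$

Put $n_j=\kappa^r$ on dirty hops and $n_j=\sigma$ on clean hops, so that $|\nu_j|\le n_j$.

*Step 1: Alarms are bounded.* The first entry of the maximum in (9) is at most $2+e<5$. Let $\bar\beta_j=\max\{5,\sup_t\beta_j[t]\}$, so that $\bar\beta_0=5$. On a clean hop, $\alpha_{j+1}\le\max\{\beta_j,2\}\le\bar\beta_j$. On a dirty hop, $\alpha_{j+1}\le(1+\kappa)\bar\beta_j$. Since $\sum_jn_j\le2$ and $(1+\kappa)^{2F}\le e$, we obtain $\bar\beta_j\le7e<20$. Using $|M|\le e^\kappa$ and $|M-I|\le2\kappa$, it follows that

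$$
|X_{j+1}[t]-X_j[t]|\le Cc\kappa\qquad\text{on dirty hops.} \tag{10}
$$

We also record how alarms travel. For all $t'$, (9) gives

$$
\alpha_{j+1}[t']\ge\beta_j[t'],\qquad\min\{\beta_{j+1}[t'],\ \beta_{j+1}[t'+\tau]\}\ge\alpha_{j+1}[t']-n_{j+1}. \tag{11}
$$

*Step 2: Free and braked hops.* Fix $t$, and omit it when it is the argument. Put $v_j=|\Pi X_j|$ and $\eta=2/c\le1/4$. Let $\theta_j=1-c\kappa\min\{1,\beta_j/v_j\}\in[0,1]$, with $\theta_j=1$ if $v_j=0$.

On a clean hop, $X_{j+1}$ is within $4\sigma$ of $M(X_j-(1-\theta_j)\Pi X_j)$. Since $M-I=(M-I)\Pi$,

$$
|X_{j+1}|\le|X_j|+2\kappa v_j+4\sigma,\qquad|\Pi X_{j+1}-\theta_j\Pi M\Pi X_j|\le4\sigma. \tag{12}
$$

Our aim is to show that $\kappa\sum_{\rm clean}v_j$ is small.

In each maximal interval of clean hops, locate the first hop with $\beta_j\ge\eta v_j+2\Delta\sigma$, if there is one. Call this hop and all later hops of the interval *braked*. Call the remaining clean hops *free*. The free hops form at most $2F+1$ intervals, which we call *runs*.

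If hop $j$ is clean and $\beta_j\ge\eta v_j$, then $\theta_jv_j\le(1-2\kappa)v_j$, and (12) gives

$$
v_{j+1}\le e^{-\kappa}v_j+4\sigma. \tag{13}
$$

If hop $j+1$ is also clean, then $\beta_{j+1}\ge\beta_j-\sigma$ by (11). The margin $\beta_j-\eta v_j$ therefore decreases by at most $2\sigma$. The margin starts at $2\Delta\sigma$ or more, and there are fewer than $\Delta$ hops. Hence it stays nonnegative, and (13) holds on every braked hop.

On a free hop, $v_j\ge4(\beta_j-2\Delta\sigma)$. Therefore

$$
\alpha_{j+1}\ge\min\{(1+\kappa)\beta_j,\ v_j-\sigma\}\ge(1+\kappa)\beta_j-9\Delta\sigma. \tag{14}
$$

Thus braked hops reduce the velocity, while free hops amplify the alarm.

*Step 3: Velocities are small on each run.* Consider a run with first hop $j_0$ and length $\ell$. Let $j_*$ be the last free hop of the whole path. Define

$$
z=\kappa\ell,\qquad z_*=\kappa\,\#\{\text{free hops in }[j_0,j_*]\},\qquad z_q=\kappa\,\#\{\text{free hops in }[j_0,q)\},
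$$

where $q$ ranges over the dirty hops after $j_0$. Note that $z_*\ge z$ and $z_q\ge z$. With $\psi(x)=2^{-x/(2r)}$, set

$$
\rho=\frac2{\tau+\ell}+\eta^{1/r}\psi(z_*)+\kappa\sum_q\psi(z_q),\qquad W=\lfloor1/\rho\rfloor. \tag{15}
$$

Since $(1+x)\psi(x)$ is bounded on $[0,\infty)$, large $c$ and $a$ ensure that

$$
(1+z)\rho\le C(\eta^{1/r}+F\kappa)\le\frac1{2r}.
$$

Consequently

$$
\max\{r,\ z,\ 1/(2\rho)\}\le W\le(\tau+\ell)/2.
$$

Call the run *exceptional* if $W>\tau z_*$. This is impossible if $z_*\ge1$, because then $(\tau+\ell)/2\le\tau z_*$. If $z_*<1$, then $\psi(z_*)\ge1/2$, so $W\le2\eta^{-1/r}\le c$. Thus fewer than $c$ free hops remain at the start of an exceptional run. All exceptional runs together therefore contain fewer than $c$ hops.

Assume now that the run is not exceptional, and fix $0\le s<W$. Then $j_0+s\le j_*$. We follow the alarm from hop $j_0$ and argument $t-s\tau$. In each of the first $s$ steps, we use (11) to advance one hop and increase the argument by $\tau$. We then continue at argument $t$ up to hop $j_*$, using (14) on free hops.

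Because $(1+\kappa)^\tau\ge2$ and $(s+1)\kappa\le(1+z)/2$, the amplification accumulated before a dirty hop $q\le j_*$ is at least $2^{(z_q-1)/2}$. The amplification accumulated before $j_*$ is at least $2^{(z_*-1)/2}$. The additive loss is $\kappa^r$ on entering a dirty hop, and all other losses total at most $10\Delta^2\sigma$. At the end, $\beta_{j_*}<\eta+2\Delta\sigma$, because $j_*$ is free. Solving these inequalities backward gives

$$
\beta_{j_0}[t-s\tau]\le C\Big(\eta\,2^{-z_*/2}+\kappa^r\sum_q2^{-z_q/2}+\Delta^{-r}\Big)\le C\rho^r.
$$

The last inequality uses (15) and $\rho\ge1/\Delta$.

Hop $j_0$ is clean. Hence the vectors $Y_s=X_{j_0}[t-s\tau]$ satisfy the hypotheses of Lemma 2 with $\delta=C\rho^r$. It follows that $|\Pi M^lX_{j_0}|\le C\rho$ for $0\le l\le\ell$. Now iterate the second inequality in (12), using $\Pi M=\Pi M\Pi$ and $|M^l|\le C(1+\kappa l)^{r-1}$. Throughout the run,

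$$
v_j\le C\rho+C\Delta^r\sigma\le C\rho. \tag{16}
$$

*Step 4: Summation.* By (16), a nonexceptional run contributes at most $Cz\rho$ to $\kappa\sum_{\rm free}v_j$. We sum the three terms of $z\rho$ over the runs.

The first term is at most $2\kappa$ per run. For the second, the intervals $[z_*-z,z_*]$ of different runs do not overlap, and $\psi$ is decreasing. Therefore $\sum z\psi(z_*)\le\int_0^\infty\psi\le C$. In the same way, $\sum z\psi(z_q)\le C$ for each fixed dirty hop $q$. Including the exceptional runs, we obtain

$$
\kappa\sum_{\rm free}v_j\le C(\eta^{1/r}+cF\kappa). \tag{17}
$$

By (10), (12) and (13), the increment $v_{j+1}-v_j$ is at most

- $2\kappa v_j+4\sigma$ on a free hop,
- $-\kappa v_j/2+4\sigma$ on a braked hop,
- $Cc\kappa$ on a dirty hop.

Sum these increments, using $v_0\le\kappa$, $v_d\ge0$ and $d\sigma\le\kappa$. This shows that $\kappa\sum_{\rm braked}v_j$ also obeys a bound of the form (17).

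Finally, sum (10) and the first inequality in (12), starting from $|X_0|\le\kappa$. For all $j$ and $t$,

$$
|X_j[t]|\le C\big((2/c)^{1/r}+c/a\big).
$$

Choosing first $c$ and then $a$ large makes the right side at most $1/2$. $\square$

We can now prove the main result.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $F\ge1$. There are $c$, $a$ and $\gamma$ depending only on $r$, and $C$ depending only on $(A,B)$, such that the protocol (4)–(7) has the following properties.

1. *Recovery.* Let the initial states and the attacks on all agents be arbitrary. If all attacks vanish from time $k_*$ onward, then $x_i(k)=x_0(k)$ and $u_i(k)=0$ for all $i$ and all $k\ge k_*+CFD$.

2. *Containment.* Let $L=\infty$ or $L=\Delta^{r+4}$. Suppose that the network starts synchronized, the root's actuator is not attacked, and every path from the root in the tree contains at most $F$ compromised agents. Then every attack of magnitude at most $b$ satisfies
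$$
|x_i(k)-A^kx_0(0)|+|u_i(k)|\le CF^rb\qquad\text{for all }i,k. \tag{18}
$$

3. *Arbitrary initial states and noise.* Let $L=\Delta^{r+4}$, $T=2n(rDL+2)$ and $k\ge T$. Fix a set of agents with at most $F$ members on each path from the root in the tree. On $[k-T,k]$, suppose that the attack signals are bounded by $b$ on this set and by $\epsilon$ elsewhere, and that $|u_0^a|\le\epsilon$. Then, whatever the initial states and earlier attacks were,
$$
|x_i(k)-x_0(k)|+|u_i(k)|\le CF^rb+C(D+F)^\gamma\epsilon\qquad\text{for all }i. \tag{19}
$$

*Proof.* For part 1, choose $\xi$ equal to $x_0$ from time $k_*$ onward, and let $t_0=\lceil k_*/(2n)\rceil+1$. Then $X_0$, $w_i$ and $\nu_i$ vanish for $t\ge t_0$.

Suppose that $X_{\pi(i)}$ and $\alpha_{\pi(i)}$ vanish for $t\ge t_1$, where $t_1\ge t_0$. By Lemma 1, $\beta_i(t)=0$ for $t\ge t_1+\tau$. Hence $X_i$ and $\alpha_i$ vanish for $t\ge t_1+\tau+1$. By induction on depth, all $X_i$, $\alpha_i$ and $g_i$ vanish for $t\ge t_0+D(\tau+1)$. This proves part 1.

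For parts 2 and 3, consider the path from the root to agent $i$. Declare a hop dirty if either endpoint is compromised (part 2) or belongs to the given set (part 3). There are at most $2F$ dirty hops. For $L=\Delta^{r+4}$ and $a$ large, (4) gives

$$
\Delta^{r+2}|\Lambda X_j|\le CP/\Delta\le P/2. \tag{20}
$$

For $L=\infty$, this bound is trivial.

For part 2, take $\xi(k)=A^kx_0(0)=x_0(k)$. The bounds (8) then hold for negative $t$ as well, because $X_j(0)=R_0x_j^a(0)$ for every agent $j$. On clean hops, $w$, $\nu$, $\mu$ and $\zeta$ vanish.

By Lemma 1 and (20), Lemma 3 applies with $Cb$ in place of $b$ and with $\Delta^{r+2}\sigma\le P/2$. It gives $P\le\frac12\max\{P,C\tau^rb\}$. Hence $P$ and all $\beta_j$ are at most $C\tau^rb$.

By (5), the same bound holds for $g_i$ and $\alpha_i$. By (3) and (6), it holds for the inputs and for $x_i(k_t)-\xi(k_t)$. Each period has only $2n$ steps, so it also holds between sampling times. Since $\tau=aF$, this proves (18).

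For part 3, choose $\xi$ with $\xi(k)=x_0(k)$, which is possible because $A$ is invertible. Then $|x_0-\xi|\le CT^r\epsilon$ on $[k-T,k]$. Let $k_t\le k<k_{t+1}$.

By Lemma 1, each pair $(X_j,\alpha_j)$ is an explicit function of its parent's pair and of $(w_j,\nu_j)$, with memory at most $rL$. Thus $X_i(t)$, $X_{\pi(i)}(t)$ and $\beta_i(t)$ depend only on $X_0$ and the signals $\nu$ on $[t-rDL,t]$, and on the signals $w$ on $[t-rDL,t-1]$. These data are generated within $[k-T,k]$. Replace all other data by zero and recompute the cascade. The three values do not change.

The recomputed cascade satisfies the hypotheses of Lemma 3, with $C(b+T^r\epsilon)$ in place of $b$ and with

$$
\sigma=\tfrac12\Delta^{-r-2}P+C\tau^rL^{r-1}\epsilon.
$$

As before, the terms in $P$ are absorbed. Hence $P$ and all $\beta_j$ are at most

$$
C\tau^r\big(b+T^r\epsilon+\Delta^{r+2}L^{r-1}\epsilon\big).
$$

The coefficient of $\epsilon$ is at most $C(D+F)^\gamma$, with $\gamma$ depending only on $r$. Passing from time $k_t$ to time $k$ as in part 2 gives (19). $\square$

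**Corollary 1.** Under Assumption 2, consider a chain of $N>F$ agents that starts synchronized, with attacks on at most $F$ agents that spare the root's actuator. The infimum, over local protocols, of the worst-case ratio of deviation to attack magnitude lies between $c_0F^r$ and $CF^r$. Over linear local protocols, it is at least $\frac12c_0(N-1)^{r-1}$.

*Proof.* The protocol (4)–(7) is local. Combine Theorem 2 with part 2 of Theorem 3. $\square$

**Remark 3.** With $L=\infty$, all non-root agents run the same protocol, which does not depend on $N$, $D$ or $b$. A finite window requires a bound on $D$ and in return gives part 3. Some growth in the noise term of (19) is unavoidable: Theorem 2, applied to all followers of a chain of depth $D$, gives a deviation of at least $c_0D^r\epsilon$.

**Remark 4.** The bound (18) is stated in terms of the design value $F$, even if fewer agents are attacked. Its order is optimal in the worst case over graphs, and particular graphs may allow a smaller deviation. The constants have not been optimized, and the model $(A,B)$ is assumed to be exact.

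## V. An Illustrative Example

This section compares three protocols by exact calculation. Consider an initially synchronized chain of double integrators,

$$
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},
$$

with an attack on the actuator of agent $1$.

First, take the standard protocol with the deadbeat gain $K=[1\ \ 2]$. Then $G(z)=(2z-1)/z^2$ and $|G(-1)|=3$. The effect of the attack $u_1^a(k)=(-1)^kb$ triples at every hop.

Next, take $u_1^a\equiv b$ and use (5)–(7) without the alarm and the brake. This is a linear periodic protocol. Write $X_j=(p_j,v_j)^\top$, where $p_j$ is the position deviation and $v_j$ is $4\tau$ times the velocity deviation. Since $w_1=(6b,16\tau b)^\top$, the steady state at the sampling times is

$$
v_j=16\tau b,\qquad p_j=6b+16b(j-1).
$$

The deviation grows linearly along the chain, in agreement with part 2 of Theorem 2.

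Finally, use the full protocol with $L=\infty$ under the same constant attack. Each $X_j$ eventually becomes constant. The child of agent $j\ge1$ then sees the model violation $|X_j-EX_j|=|v_j|$, so its brake does not saturate. Hence

$$
v_{j+1}=(1-c\kappa)v_j,\qquad p_{j+1}=p_j+\kappa v_{j+1}.
$$

It follows that $|p_j-p_1|\le|v_1|/c$ for every $j\ge1$.

## VI. Conclusion

This paper has determined the worst-case order of attack propagation for controllable discrete-time agents with relative measurements, eigenvalues on the unit circle and largest Jordan block of size $r\ge2$. On a chain, every linear protocol lets a single compromised agent cause damage that grows with the network. Given a spanning tree, a common clock and a bound $F$, a nonlinear protocol keeps an initially synchronized network with an intact root actuator within $O(F^rb)$ of its attack-free trajectory. No local protocol improves this order on a chain. Two questions remain open: whether this order can be attained without knowing $F$, and whether it can be attained when agents measure only a weighted sum over several neighbors.
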